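# Exact completion of partially available second-order statistics: a sharp threshold for every sampling pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance completion seeks to explain partially known state statistics of a linear system with the fewest input channels. We determine how many statistics are needed for this principle to return the true covariance. For a real system with $n$ states, driven through $m<n/10$ channels whose directions and power spectrum are unknown, the state covariance has $d=2mn-m(2m-1)$ degrees of freedom. We prove that, for generic dynamics, *any* $d+1$ linearly independent statistics determine a generic covariance of this kind, while fewer than $d$ do not. Thus, unlike in low-rank matrix completion, the sampling pattern plays no role. The same result holds for fixed dynamics and generic sensors, where the output covariance of $\lceil 2\sqrt{mn}\,\rceil$ sensors suffices. Complex systems obey an analogous threshold, and the constant $1/10$ cannot be improved. For correlations with $2m+1$ reference probes, we also give a polynomial-time algorithm that recovers a generic $m$-channel covariance of every observable system. Finally, we show that two channels reproduce the data of a mass-spring-damper example for which the nuclear norm relaxation uses fifty.

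## I. Introduction

Linear models with stochastic forcing are widely used to reproduce the statistics of systems with many degrees of freedom. Typically the dynamics are known from physical laws, the forcing is unknown, and only a small part of the state covariance can be measured. Zare, Chen, Jovanović, and Georgiou [1] proposed to fill in the rest by asking for the least number of input channels that is consistent with the dynamics and the data. Their framework has since been applied to turbulent channel flow [2] and to wind farm wakes [3].

It was observed in [1] that a covariance can be approximated well from a sampling pattern for which standard matrix completion is useless, and this was attributed to the Lyapunov constraint. The usual recovery guarantees do not cover this constraint, as the survey [4] points out. To our knowledge, it has not been established when even an exact solution of the rank minimization problem yields the true covariance.

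For ordinary low-rank completion, the answer depends on the pattern. Convex recovery uses random sampling and incoherence [5], and generic uniqueness is governed by an intricate matroid [6]–[8]. Identifiability results for Lyapunov models such as [9] treat a different problem, in which the whole covariance is known and the dynamics are not. The closest result we know is due to Romero, López-Valcarce, and Leus [10, Theorem 2]. It states that $p$ generic complex sensors determine every member of a linear family of Hermitian Toeplitz covariances exactly when $p^2$ is at least the dimension of the family. In system-theoretic terms, this covers one input channel of known direction and a fully observed output covariance.

In this paper we show that the Lyapunov constraint generically removes all dependence on the pattern. We allow several channels, unknown directions, and arbitrary linear statistics, and prove that one statistic more than the number of degrees of freedom gives global uniqueness. The known entries may all lie in a small principal block, so that most states are never measured.

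The proof draws on three existing ideas: Connelly's stress matrix criterion [11], which was adapted to matrix completion in [6], [7]; generic initial spaces [12, Section 15.9], [13]; and the degeneration along antidiagonals of Conca and Welker [14]. The new steps are the reduction of the Lyapunov problem to a count of antidiagonals and an extremal inequality that controls this count for all patterns at once. Related counts appear in the theory of rank-metric codes [15].

Section II describes the model and the data. Section III states and proves the threshold. Section IV gives a recovery algorithm, Section V revisits the example of [1], and Section VI lists what remains open. Technical proofs are collected in the appendix.

## II. State covariances and partial statistics

### A. Input channels and the Lyapunov equation

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\beta=1$ or $2$, respectively. The Hermitian $n\times n$ matrices over $\mathbb F$ form a real vector space $\mathbb H^n$ with inner product $\langle X,Y\rangle=\operatorname{trace}(XY)$ and dimension
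$$h(n)=n+\beta\, n(n-1)/2 .$$
Those of rank $r$ form a manifold $\mathcal Z_r$ of dimension
$$d(r)=h(n)-h(n-r)=\begin{cases} nr-r(r-1)/2, & \mathbb F=\mathbb R\\ 2nr-r^2, & \mathbb F=\mathbb C.\end{cases}$$

Consider the system $\dot x=Ax+Bu$, where $A\in\mathbb F^{n\times n}$ is Hurwitz, $B\in\mathbb F^{n\times m}$, and $u$ is stationary with zero mean. Its steady-state covariance $X$ satisfies
$$Z:=-(AX+XA^*)=BH^*+HB^* \tag{1}$$
for some $H\in\mathbb F^{n\times m}$. Conversely, every $X\succ0$ that satisfies (1) is generated by some stationary input [16], [1, Section II]. For white noise of unit covariance, $Z=BB^*$. Thus $m$ colored channels give $\operatorname{rank}Z\le 2m$, and $m$ white channels give $\operatorname{rank}Z\le m$.

Let $\mu(A)$ be the largest geometric multiplicity of an eigenvalue of $A$. Controllable pairs $(A,B)$, and hence positive definite covariances with $m$ channels, exist exactly when $\mu(A)\le m$.

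### B. Available statistics

We describe the data by $g=\mathcal M(X)$, where $\mathcal M:\mathbb H^n\to\mathbb R^k$ is linear and onto. The main example is a set of entries of an output covariance $CXC^*$, with $k$ the number of linearly independent real statistics among them. The problem that is relaxed in [1] is
$$\begin{array}{cl}\underset{S,\,X}{\text{minimize}} & \operatorname{rank}S\\ \text{subject to} & AX+XA^*+S+S^*=0,\quad \mathcal M(X)=g,\quad X\succeq0 .\end{array}\tag{P}$$
Since $A$ is Hurwitz, $X\mapsto Z$ is a linear bijection of $\mathbb H^n$. We can therefore define a linear surjection $\Psi$ by $\Psi(Z)=\mathcal M(X)$. We ask two questions:

1. When does $\Psi(Z)$ determine $Z$ among all matrices of the same or lower rank?
2. How can $Z$ then be computed?

### C. Generic properties

A property is *generic* on a semialgebraic manifold if it holds outside a semialgebraic subset of lower dimension. For a semialgebraic subset, lower dimension, measure zero, and empty interior are equivalent. We use the following standard facts [17].

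- Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and semialgebraic maps do not increase dimension.
- If a semialgebraic family has a base of dimension $a$ and fibers of dimension at most (at least) $b$, then its total space has dimension at most (at least) $a+b$.
- A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map is $C^1$ near a generic point.
- Every nonempty semialgebraic set $\Gamma$ satisfies $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$.

## III. Exact completion and the number of statistics

### A. The threshold

**Theorem 1.** *Let $r\ge1$ and $n>5r$. Let $\mathcal M:\mathbb H^n\to\mathbb R^k$ be any linear surjection, and let $A_0$ be any Hurwitz matrix with $\mu(A_0)\le r$. For generic $T\in\mathbb F^{n\times n}$, the following statements hold with $A=TA_0T^{-1}$.*

*(a) For generic $B\in\mathbb F^{n\times r}$, the restriction of $\Psi$ to the $d(r)$-dimensional space $\{BH^*+HB^*: H\in\mathbb F^{n\times r}\}$ has rank $\min\{k,d(r)\}$.*

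*(b) If $k>d(r)$, a generic $Z\in\mathcal Z_r$ is the only Hermitian matrix of rank at most $r$ with data $\Psi(Z)$. Moreover, there are $\epsilon,\Lambda>0$, depending on $A$, $\mathcal M$, and $Z$, such that*
$$\|Z'-Z\|\le\Lambda\,\|\Psi(Z')-\Psi(Z)\|$$
*whenever $\operatorname{rank}Z'\le r$ and $\|\Psi(Z')-\Psi(Z)\|\le\epsilon$.*

*(c) If $k=d(r)$, only finitely many matrices of rank at most $r$ share the data of a generic $Z\in\mathcal Z_r$. If $k<d(r)$, those near $Z$ form a manifold of dimension $d(r)-k$.*

The theorem can be read in two ways.

*Fixed statistics and generic dynamics.* A generic $A_0$ has $\mu(A_0)=1$. By Fubini's theorem, the pairs $(A_0,T)$ for which the conclusions fail form a null set. Fixing a suitable $T$ shows that, for every $\mathcal M$, the conclusions hold for a generic Hurwitz $A$. There are finitely many patterns of entries of $X$, so one generic $A$ serves all of them.

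*Fixed dynamics and generic sensors.* In the coordinates $T^{-1}x$, the dynamic matrix is $A_0$ and an output matrix $C$ becomes $CT$. Hence, for every $A_0$ as above and every pattern of entries of a $p\times p$ output covariance with $p\le n$, the conclusions hold for a generic output matrix.

Some genericity is necessary. If $A$ is diagonal, each entry of $Z$ is a known multiple of the corresponding entry of $X$, and the problem reduces to ordinary matrix completion.

**Corollary 1.** *Let $\mu(A_0)\le m$ and let $A=TA_0T^{-1}$ with $T$ generic.*

*(i) Unknown directions and spectrum. Let $n>10m$, and let $(B,H)$ be generic among the pairs for which (1) gives $X\succ0$. If $k>d(2m)$, the optimal value of (P) is $m$ and the true covariance is the only optimal $X$. If $k<d(2m)$, a continuum of positive definite $m$-channel covariances fits the data.*

*(ii) White noise. If $n>5m$ and $k>d(m)$, then for generic $B$ the data determine $BB^*$ among all white-noise models with at most $m$ channels.*

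*(iii) Known directions. If $n>5m$, $k\ge d(m)$, and $B$ is generic and known, then for every stationary input the state covariance is the unique $X$ that solves the linear equations (1) and $\mathcal M(X)=g$.*

*Proof.* The pairs in (i) form an open set, which contains $(B,B/2)$ whenever $(A,B)$ is controllable. Both $(B,H)\mapsto BH^*+HB^*$ and $B\mapsto BB^*$ have the form $R\mapsto RJR^*$ with $J$ nonsingular. Where $R$ has full column rank $r$, such a map is a submersion into $\mathcal Z_r$, so generic factors give a generic $Z$. A feasible point of (P) with $\operatorname{rank}S\le m$ has $\operatorname{rank}(S+S^*)\le 2m$, with equality only if $\operatorname{rank}S=m$. Now apply Theorem 1 with $r=2m$ for (i), and with $r=m$ for (ii) and (iii). ∎

A fully known output covariance of $p$ sensors has $k=h(p)$, which exceeds $d(2m)$ when $p\ge2\sqrt{mn}$. For a real system with $10^4$ states and four channels, $400$ generic sensors suffice and $399$ do not.

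### B. Dual certificates

Put $q=n-r$ and $d=d(r)$. For a $q$-dimensional subspace $\mathcal Q\subset\mathbb F^n$, define
$$\mathcal T_{\mathcal Q}=\{Z\in\mathbb H^n: v^*Zv=0\text{ for all }v\in\mathcal Q\}.$$
This is the tangent space of $\mathcal Z_r$ at any matrix with kernel $\mathcal Q$. It is also the space in Theorem 1(a) when $\ker B^*=\mathcal Q$. Its orthogonal complement consists of the matrices whose range lies in $\mathcal Q$. Let
$$\mathcal Y=(\ker\Psi)^\perp=\{Y\in\mathbb H^n: A^*Y+YA\perp\ker\mathcal M\}.$$
Then
$$\operatorname{rank}\big(\Psi|_{\mathcal T_{\mathcal Q}}\big)=k-\dim\{Y\in\mathcal Y:\operatorname{range}Y\subset\mathcal Q\}. \tag{2}$$

The next proposition holds for any Hurwitz $A$. Its uniqueness argument is that of [11].

**Proposition 1.** *Statements (a)–(c) hold provided that a generic $\mathcal Q$ satisfies:*

*(C1) $\operatorname{rank}(\Psi|_{\mathcal T_{\mathcal Q}})=\min\{k,d\}$;*

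*(C2) if $k>d$, some $Y\in\mathcal Y$ has range exactly $\mathcal Q$.*

*Proof.* On full-rank $B$ and on $\mathcal Z_r$, the maps $B\mapsto\ker B^*$ and $Z\mapsto\ker Z$ are submersions onto the Grassmannian. Hence (C1) and (C2) hold for generic $B$ and $Z$. This gives (a) and, by the implicit function theorem, the case $k<d$ of (c).

Let $k\ge d$. Then $\Psi|_{\mathcal Z_r}$ is an immersion at generic points. Consequently, the data of a generic $Z$ avoid any given semialgebraic set of dimension less than $d$. The data with infinitely many preimages of rank at most $r$ form such a set, which completes (c).

Let $k>d$, and suppose that uniqueness is not generic. On some nonempty open subset of $\mathcal Z_r$ there is then a $C^1$ map $\phi$ into some $\mathcal Z_{r'}$, $r'\le r$, with $\phi(Z)\ne Z$ and $\Psi\circ\phi=\Psi$. Choose $Z$ in this subset whose kernel $\mathcal Q$ satisfies (C1) and (C2), and put $\mathcal Q'=\ker\phi(Z)$.

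Differentiation gives $\Psi\circ D\phi=\Psi$ on $\mathcal T_{\mathcal Q}$, so $D\phi$ is injective by (C1). Therefore $r'=r$, the map $D\phi$ is onto $\mathcal T_{\mathcal Q'}$, and
$$\mathcal T_{\mathcal Q'}\subset\mathcal T_{\mathcal Q}+\ker\Psi .$$
The matrix $Y$ of (C2) is orthogonal to the right-hand side. Hence $\mathcal Q=\operatorname{range}Y\subset\mathcal Q'$. It follows that $\phi(Z)-Z\in\mathcal T_{\mathcal Q}\cap\ker\Psi=\{0\}$, a contradiction.

For the error bound, let
$$\Gamma=\{(Z/(1+\|Z\|),\Psi(Z)):\operatorname{rank}Z\le r\}.$$
If matrices $Z_l$ of rank at most $r$ satisfy $\|Z_l\|\to\infty$ and $\Psi(Z_l)\to g$, then $g$ lies in the projection of $\overline\Gamma\setminus\Gamma$. This set has dimension less than $d$. Thus, for generic $Z$, the convergence $\Psi(Z_l)\to\Psi(Z)$ forces $Z_l$ to be bounded, and then $Z_l\to Z$ by uniqueness. The bound follows because $\Psi|_{\mathcal Z_r}$ is an immersion at $Z$. ∎

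### C. Existence of certificates

Let the columns of $F_1$ be a basis of $\mathcal Q$, and put $F_2=A^*F_1$. For $Y=F_1WF_1^*$,
$$A^*Y+YA=F_1WF_2^*+F_2WF_1^* . \tag{3}$$
The dynamics allow $F_2$ to move independently of $F_1$. This freedom is absent in ordinary matrix completion, and it leads to the following key result.

**Proposition 2.** *Let $n>5r$, $q=n-r$, and let $\mathcal K$ be any subspace of $\mathbb H^n$. For generic $(F_1,F_2)\in(\mathbb F^{n\times q})^2$, every $W\in\mathbb H^q$ with*
$$F_1WF_2^*+F_2WF_1^*\perp\mathcal K \tag{4}$$
*is zero if $\dim\mathcal K\ge h(q)$, and is zero or nonsingular if $\dim\mathcal K=h(q)-1$.*

To prove it, we attach a combinatorial object to $\mathcal K$. A *cell* is a pair $c=(i,j)$ with $1\le i\le j\le n$, and its *level* is $i+j$. Its *capacity* $\kappa(c)$ is $1$ if $i=j$ and $\beta$ otherwise. Cells are partially ordered componentwise, and "above" and "below" refer to this order.

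List the cells $c_1,c_2,\dots$ by increasing *cost* $3^i+3^j$; these costs are distinct. Let $\mathcal K_s$ consist of the matrices in $\mathcal K$ whose entries at $c_1,\dots,c_s$ vanish. The *profile* of $\mathcal K$ is
$$w(c_s)=\dim\mathcal K_{s-1}-\dim\mathcal K_s .$$
It satisfies $0\le w\le\kappa$, and its total $|w|$ equals $\dim\mathcal K$. We write $w_\ell$ for the sum of $w$ over the cells of level $\ell$.

For an integer function $0\le w\le\kappa$, a cell is *empty* if $w(c)=0$ and *full* if $w(c)=\kappa(c)$. We call $w$ a *staircase* if every cell strictly below a nonempty cell is full. The next three lemmas are proved in the appendix.

**Lemma 1.** *For some nonsingular $U$, the profile of $U^*\mathcal KU$ is a staircase.*

**Lemma 2.** *Let $w$ be the profile of $\mathcal K$, let $\ell_1,\dots,\ell_\nu$ be distinct integers, and let $J$ be a $\nu\times\nu$ diagonal matrix with entries $\pm1$. Then $\{P\in\mathbb F^{n\times\nu}:PJP^*\perp\mathcal K\}$ has real codimension at least $w_{\ell_1}+\dots+w_{\ell_\nu}$.*

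**Lemma 3.** *Let $r\ge1$, $n>5r$, $q=n-r$, and let $w$ be a staircase. Suppose that either $|w|=h(q)-1$ and $1\le t\le q-1$, or $|w|=h(q)$ and $1\le t\le q$. Then*
$$\sum_{\ell=q-t+1}^{q+t}w_\ell\ \ge\ h(q)-h(q-t).$$

*Proof of Proposition 2.* By passing to a subspace, we may assume that $\dim\mathcal K$ is $h(q)$ or $h(q)-1$. Condition (4) for $U^*\mathcal KU$ and $(F_1,F_2)$ is the same as (4) for $\mathcal K$ and $(UF_1,UF_2)$. By Lemma 1, we may therefore assume that the profile is a staircase.

Fix $t$ as in Lemma 3 and a matrix $W$ of rank $t$. Write $W=RJ_0R^*$, where $R\in\mathbb F^{q\times t}$ has full column rank and $J_0$ is diagonal with entries $\pm1$. Put
$$P=\big[(F_1+F_2)R\ \ \ (F_1-F_2)R\big],\qquad J=\operatorname{diag}(J_0,-J_0).$$
Then $PJP^*=2(F_1WF_2^*+F_2WF_1^*)$, and $(F_1,F_2)\mapsto P$ is a linear surjection onto $\mathbb F^{n\times2t}$. Apply Lemma 2 to the $2t$ levels in Lemma 3. It shows that the pairs satisfying (4) for this $W$ have codimension at least $h(q)-h(q-t)$.

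The matrices $W$ of rank $t$ and unit norm form a set of dimension $h(q)-h(q-t)-1$. Hence the pairs for which (4) has a solution of rank $t$ have codimension at least one. This excludes all the required ranks. ∎

### D. Proof of Theorem 1

One more lemma, also proved in the appendix, shows that similarity transformations provide enough freedom.

**Lemma 4.** *If $\mu(A_0)\le r$, the map $(T,F_1)\mapsto\big(F_1,(TA_0T^{-1})^*F_1\big)$ into $(\mathbb F^{n\times q})^2$ is a submersion at generic points.*

Let $\mathcal K'$ be the common kernel of the first $\min\{k,d\}$ components of $\mathcal M$, so that $\dim\mathcal K'\ge h(q)$. If $k>d$, let $\mathcal K''$ be the common kernel of the first $d+1$ components, so that $\dim\mathcal K''=h(q)-1$. By Lemma 4 and Fubini's theorem, for generic $T$ the conclusions of Proposition 2 hold for both spaces at $(F_1,A^*F_1)$ with $F_1$ generic.

By (2) and (3), the first $\min\{k,d\}$ components of $\Psi$ are then linearly independent on $\mathcal T_{\mathcal Q}$, where $\mathcal Q=\operatorname{range}F_1$. This is (C1).

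For $\mathcal K''$, condition (4) consists of $h(q)-1$ homogeneous equations in $h(q)$ unknowns. It has a nonzero solution $W$, which must be nonsingular. Since $\ker\mathcal M\subset\mathcal K''$, the matrix $Y=F_1WF_1^*$ satisfies (C2). Proposition 1 completes the proof. ∎

### E. The condition $n>5r$

The constant $5$ is optimal, because a large observed block reveals part of $Z$ directly and its entries then become dependent.

**Proposition 3.** *Suppose that $r<n$ and $(n-r)(5r-n)\ge8n+4r+7$. This holds, for example, if $n=5r-12$ and $r\ge14$. Then there are $k=d(r)+1$ linearly independent statistics such that, for every Hurwitz $A$, a generic $Z\in\mathcal Z_r$ shares its data with a continuum of matrices in $\mathcal Z_r$.*

*Proof.* Let $p=\lceil(n+r)/2\rceil+1\le(n+r+3)/2$. Direct expansion gives
$$\begin{aligned}8\,(h(p)-d-1)&\le(n-r)(n-5r)+8n+4r+7&&(\mathbb F=\mathbb R)\\ 4\,(h(p)-d-1)&\le(n-r)(n-5r)+6n+6r+5&&(\mathbb F=\mathbb C).\end{aligned}$$
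In both cases $h(p)\le d+1\le h(n)$. Observe the leading $p\times p$ block of $X$, and add further independent statistics until $k=d+1$.

Given $A$ and $\mathcal Q$, consider the vectors $v\in\mathcal Q$ for which both $v$ and $A^*v$ are supported on the first $p$ coordinates. They form a space of dimension at least $q-2(n-p)\ge2$. If $Y$ has its range in this space, then $A^*Y+YA$ is supported on the observed block, so $Y\in\mathcal Y$. By (2), the differential of $\Psi|_{\mathcal Z_r}$ has rank at most $k-h(2)<d$ everywhere. The constant rank theorem gives the claim. ∎

## IV. Algebraic algorithm for completion from reference probes

When the input directions are unknown, Theorem 1 does not provide an efficient algorithm. We now give one for the case in which $p$ reference signals $y=Cx$ are correlated with the whole state, so that the data are $D=CX$. If $C$ has full row rank, this amounts to $d(p)$ statistics. Neither $A$ nor $C$ needs to be generic.

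---

**Algorithm 1.** Completion from reference probes

**input:** $A$, $C$, and $D=CX$.

1. Choose distinct points $s_0,\dots,s_n$ on the imaginary axis. Form $C_l=C(s_lI-A)^{-1}$ and $\Pi_l=C_lD^*+DC_l^*$.
2. Compute a basis matrix $\hat R$ of $\mathcal R=\{v\in\mathbb C^n: C_lv\in\operatorname{range}\Pi_l\text{ for all }l\}$.
3. Solve $(C\hat R)\hat J(C\hat R)^*=-(CAD^*+DA^*C^*)$ for $\hat J$.

**output:** $Z=\hat R\hat J\hat R^*$ and the solution $X$ of $AX+XA^*=-Z$.

---

The algorithm uses $O(n^4)$ arithmetic operations and one Lyapunov solve, and it does not need to know the rank. The hypotheses below are familiar from unknown-input observers [18]. The absence of zeros in generic tall systems is also exploited in dynamic factor analysis [19].

**Theorem 2.** *Let $A$ be Hurwitz and $Z=RJR^*$, with $R\in\mathbb F^{n\times r}$ and $J$ nonsingular and Hermitian. Suppose that $CR$ has full column rank and that*
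$$\mathcal P(s)=\begin{bmatrix}sI-A&R\\C&0\end{bmatrix}$$
*has full column rank for every $s\in\mathbb C$. Then Algorithm 1 returns $Z$, and no other Hermitian matrix of rank at most $r$ has the same data. If $(C,A)$ is observable and $\operatorname{rank}C=p>r$, the hypotheses hold for generic $R$.*

The proof is in the appendix. In particular, $2m+1$ probes recover a generic $m$-channel covariance. The number of statistics used, $d(2m+1)$, is at most $1+1/(2m)$ times the lower bound $d(2m)$.

## V. Example

The example in [1] is a chain of $N=50$ masses, springs, and dampers, with
$$A=\begin{bmatrix}0&I\\-K&-I\end{bmatrix},$$
where $K$ is tridiagonal with $2$ on the diagonal and $-1$ beside it. The eigenvalues of $K$ are simple, so $\mu(A)=1$. The data are the $2\times2$ position-velocity covariances of the individual masses. Thus $k=150$, which is below the threshold $d(2)=199$ for even one channel. In fact, data of this kind always admit a very small model.

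**Proposition 4.** *Let $A$ be Hurwitz with $\mu(A)=1$, and let $n=bN$ with $b\ge2$. Any positive definite $G_1,\dots,G_N\in\mathbb H^b$ are the diagonal blocks of a positive definite state covariance generated by $b$ channels.*

*Proof.* Let $V\in\mathbb F^{n\times b}$ have blocks $V_i=G_i^{1/2}O_i$ with $O_i\in SO(b)$. For a left eigenvector $z^*$ of $A$, the analytic function $z^*V$ on the connected manifold $SO(b)^N$ is nonconstant. It is therefore nonzero on a dense open set. There are finitely many such $z$ up to scaling, so we can choose $V$ with $(A,V)$ controllable.

Put $B=AV$, let $W_c$ be the controllability Gramian of $(A,B)$, and set $X=VV^*+\epsilon W_c$. Then (1) holds with $H=\epsilon B/2-V$. At $\epsilon=0$, the diagonal blocks of $X$ are $V_iV_i^*=G_i$, and the map from $V$ to these blocks is a submersion. For small $\epsilon>0$, the implicit function theorem gives a nearby $V$ for which the blocks are again $G_i$. Controllability persists, so $W_c\succ0$ and $X\succ0$. ∎

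Hence the optimal value of (P) in this example is at most two, for any number of masses. The relaxation in [1] returns fifty channels, which is also the number used to generate the data. The good agreement reported there is therefore not a consequence of minimizing the number of channels.

Theorem 2 shows which measurements would suffice. Every eigenvector of $K$ has a nonzero first entry, so the chain is observable from the position of the first mass. Correlations with any $2m+1$ states that include this position determine a generic $m$-channel covariance, and Algorithm 1 computes it.

## VI. Concluding remarks

For generic dynamics or generic sensors, the success of minimum-channel covariance completion depends only on the number of available statistics. We have located the threshold to within one statistic for every pattern, and have shown that the range $n>5r$ is optimal up to an additive constant.

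Three limitations should be noted. First, the results for unknown directions concern generic covariances, and they identify $X$ and $Z$ but not the factors in (1), which are not unique. Second, we give no bound on the constant $\Lambda$, which can be large when the states are weakly coupled. Third, for unknown directions we obtain an efficient algorithm only for reference probes. It remains open which patterns allow a convex relaxation to succeed near the threshold.

## Appendix

### Proof of Lemma 1

This is a Hermitian version of Galligo's theorem [12, Section 15.9], and we give a direct proof. Let $\rho_s(U)$ be the rank of the real-linear map
$$\mathcal K\ni X\mapsto\big((U^*XU)_{c_1},\dots,(U^*XU)_{c_s}\big).$$
A generic $U$ maximizes all the $\rho_s$ at once. After replacing $\mathcal K$ by $U^*\mathcal KU$, we may assume that $U=I$ does so.

Suppose that $c=c_s$ is not full, and let the cell $c'=c_{s'}$ arise from $c$ by raising one index from $a$ to $a+1$. Any two comparable cells are joined by a chain of such steps, so it suffices to show that $c'$ is empty.

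Since $c$ is not full, some functional
$$\lambda(X)=\sum_{e\le s}\operatorname{Re}(\lambda_eX_{c_e})$$
vanishes on $\mathcal K$, where $\lambda_s\neq0$ and $\lambda_s$ is real if $c$ is diagonal. For $\zeta\in\mathbb F$, let $U_\epsilon$ be the identity matrix with the additional entry $\epsilon\zeta$ in position $(a+1,a)$. The derivative $\dot X$ of $U_\epsilon^*XU_\epsilon$ at $\epsilon=0$ has entries
$$\dot X_{ij}=\bar\zeta\,\mathbf 1_{\{i=a\}}X_{a+1,j}+\zeta\,\mathbf 1_{\{j=a\}}X_{i,a+1}.$$
At a point of maximal rank, the derivative of a family of linear maps sends the kernel into the image. Hence $\lambda(\dot X)=0$ for all $X\in\mathcal K_s$.

Let $X\in\mathcal K_{s'-1}\subset\mathcal K_s$. Raising an index from $a$ to $a+1$ adds $2\cdot3^a$ to the cost. For $e<s$, the entry $\dot X_{c_e}$ thus involves only cells cheaper than $c'$, and it vanishes. It follows that $\operatorname{Re}(\lambda_s\dot X_c)=0$.

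If $c$ is off-diagonal, then $\dot X_c$ is $\zeta X_{c'}$ or $\bar\zeta X_{c'}$. If $c$ is diagonal, it is $2\operatorname{Re}(\zeta X_{c'})$. Since $\zeta$ is arbitrary, $X_{c'}=0$. Therefore $\mathcal K_{s'-1}=\mathcal K_{s'}$. ∎

### Proof of Lemma 2

For $X\in\mathcal K$, put
$$f_X(P)=\langle X,PJP^*\rangle=\sum_{\alpha=1}^{\nu}J_{\alpha\alpha}\sum_{a,b}\bar P_{a\alpha}X_{ab}P_{b\alpha}.$$
We regard $f_X$ as a quadratic form in $\beta n\nu$ complex variables. If $\mathbb F=\mathbb C$, then $P$ and $\bar P$ are treated as independent, and if $\mathbb F=\mathbb R$ they are equal. The real dimension of a real zero set is at most the complex dimension of the complex zero set. It therefore suffices to bound the complex codimension.

For each cell $c_s$ whose level is one of the $\ell_\alpha$, choose $w(c_s)$ matrices in $\mathcal K_{s-1}$ whose entries at $c_s$ are linearly independent over $\mathbb R$. Give $P_{a\alpha}$ and $\bar P_{a\alpha}$ the weight $M3^a+(2a-\ell_\alpha)^2$, where $M$ is a large integer. The monomial $\bar P_{a\alpha}P_{b\alpha}$ then has weight
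$$M(3^a+3^b)+2(a-b)^2+2(a+b-\ell_\alpha)^2 .$$
If $X$ was chosen for the cell $(i,j)$ of level $\ell_\alpha$, the part of $f_X$ of least weight is, up to sign,
$$X_{ij}\bar P_{i\alpha}P_{j\alpha}+\bar X_{ij}P_{i\alpha}\bar P_{j\alpha}\quad(i<j),\qquad X_{ii}\bar P_{i\alpha}P_{i\alpha}\quad(i=j). \tag{5}$$

Different levels use different columns of $P$, and different cells of one level use disjoint rows. The forms (5) of different cells thus involve disjoint variables. A cell with $w=1$ contributes one nonzero form, which has codimension one. A cell with $w=2$ contributes two forms that span the same space as $\bar P_{i\alpha}P_{j\alpha}$ and $P_{i\alpha}\bar P_{j\alpha}$, which gives codimension two. The forms (5) therefore define a set of codimension $\sum_\alpha w_{\ell_\alpha}$.

Multiply each variable by $\tau$ raised to its weight, and divide each chosen $f_X$ by the lowest power of $\tau$ that appears. For $\tau\ne0$, this leaves the dimension of the zero set unchanged. As $\tau\to0$, the forms converge to (5). The dimension of the complex zero set of homogeneous forms is upper semicontinuous in their coefficients, which proves the lemma. ∎

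### Proof of Lemma 3

Note that $q\ge4r+1$. Let $\Delta$ be the set of cells with $j\le q$, and let $\delta_\ell$ be the total capacity of its cells of level $\ell$. Assume first that $|w|=h(q)-1$. We will prove that
$$\Sigma(L):=\sum_{\ell\le L}(w_\ell-\delta_\ell)\ge0\qquad\text{for all }L\le2q-1. \tag{6}$$

Define the *excess* $w^+$ as the restriction of $w$ to the cells outside $\Delta$, and the *deficit* as $w^-=\kappa-w$ on $\Delta$. Then
$$w_\ell-\delta_\ell=w^+_\ell-w^-_\ell,\qquad |w^-|=|w^+|+1 .$$
Every cell strictly above a deficient cell is empty. Since some cell is deficient, $(q,q)$ is empty. Also, the row index of any cell with excess is smaller than the row index of any deficient cell. In particular, cells with excess are off-diagonal.

*Step 1. For $0\le s\le r-1$, at most $s$ cells of level $q+1+s$ are deficient.*

Suppose that $s+1$ of them are. Let $i$ be the smallest row index among these cells, and let $(i',j')$ be the one with the largest row index. Then $|w^+|\le\beta(i-1)r$. Put
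$$c=q+1-j'=i'-s\ge i,\qquad \theta=\frac{q+j'}{2}-i'=\frac{2q+1-3c-2s}{2}.$$
The cells of $\Delta$ at or above $(i',j')$ have total capacity
$$\sum_{j=j'}^{q}\big(\beta(j-i')+1\big)=\beta c\theta+c,$$
and all but at most $\beta-1$ of this is deficit. Each of the other $s$ cells is followed in its own row by at least $i-s-1$ empty off-diagonal cells of $\Delta$. Hence
$$|w^-|\ge\beta\big(c\theta+s(i-s-1)\big)+c-\beta+1 .$$

We claim that $c\theta+s(i-s-1)\ge ir$. Note that $i\ge s+1$, because the cells lie in $\Delta$. The claim is therefore clear if $\theta\ge r$. If $\theta<r$, then
$$3c>2q+1-2s-2r\ge4r+5,$$
so $3c/4>s+1$. Furthermore, $i'\le j'$ gives $2c\le q+1-s$, whence $\theta\ge(q-1-s)/4\ge r-s/4$. Using $c\ge i$ and $r\ge s$, we obtain
$$c\theta+s(i-s-1)-ir\ \ge\ (c-i)r-\frac{cs}4+s(i-s-1)\ \ge\ s\Big(\frac{3c}4-s-1\Big)\ \ge\ 0 .$$
This proves the claim. It follows that $|w^-|-|w^+|\ge\beta r+2-\beta\ge2$, a contradiction.

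The case $s=0$ shows that level $q+1$ has no deficit. By the staircase property, neither does any lower level.

*Step 2. If $L\le2q-1$ and all cells of $\Delta$ of level greater than $L$ are empty, then $\Sigma(L)\ge0$.*

Put $z=2q-L$. By Step 1, $1\le z\le q-1$. For $1\le l\le q$, exactly $l$ ordered pairs in $\{1,\dots,q\}^2$ have sum $2q+1-l$, so $\delta_{2q+1-l}\ge\beta l/2$. Therefore $\sum_{\ell>L}\delta_\ell\ge\beta z(z+1)/4$. Since
$$\Sigma(L)=-1+\sum_{\ell>L}\delta_\ell-\sum_{\ell>L}w^+_\ell$$
is an integer, it suffices to prove that
$$\sum_{\ell>L}w^+_\ell<\beta z(z+1)/4 . \tag{7}$$

We may assume that the left-hand side is positive. Let $a$ be the largest row index of a cell with excess, and put $e=q-a$. The cell $(a,q)$ is full, so $a+q\le L$, that is, $e\ge z$. All deficit lies in rows after $a$, so $|w^-|\le h(e)\le\beta e(e+1)/2$.

Among the cells with excess and level greater than $L$, choose one, $(i,q+b)$, with $b$ maximal. Then $1\le b\le r$ and $i\ge q+1-z-b$. The $ib$ cells outside $\Delta$ at or below it carry excess at least $\beta ib-1$. Thus $\beta ib\le|w^+|+1=|w^-|$, and
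$$2b(q+1-z-b)\le e(e+1).$$
We deduce that
$$2b(b+1)<e(e+1). \tag{8}$$
This is immediate if $e\ge2b$. Otherwise $z\le2b-1$, so $q+1-z-b\ge q+2-3b>b+1$, and (8) follows from the preceding bound.

The cells counted in (7) have row index at most $a$, column index at most $q+b$, and level greater than $L$. There are at most $f(f+1)/2$ such cells, where
$$f=a+q+b-L=b-(e-z)\ge1 .$$
By (8), $b<e$. Since $f$ and $z$ arise from $b$ and $e$ by subtracting the same nonnegative number, we have $f/z\le b/e$ and $(f+1)/(z+1)\le(b+1)/(e+1)$. Hence (8) gives $2f(f+1)<z(z+1)$, which proves (7).

*Step 3. Proof of (6).*

We use two monotonicity properties of Macaulay type. Extend $w^+$ by zero to the quadrant of all integer pairs with $i\ge1$ and $j>q$.

(M1) If $w^+$ vanishes at a point $(i_0,j_0)$ of the quadrant of level $\ell+1$, then $w^+_{\ell+1}\le w^+_\ell$. To see this, send each cell $(i,j)$ with excess at level $\ell+1$ to $(i,j-1)$ if $i<i_0$, and to $(i-1,j)$ if $i>i_0$. This map is injective, and its images are full off-diagonal cells outside $\Delta$.

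(M2) If some cell $(i_0,j_0)\in\Delta$ of level $\ell$ is full, then $w^-_{\ell+1}\ge w^-_\ell$. Here we send each deficient cell $(i,j)$ of level $\ell$ to $(i+1,j)$ if $i<i_0$, and to $(i,j+1)$ if $i>i_0$. This map is injective, and its images are empty off-diagonal cells of $\Delta$.

Suppose that (6) fails, and let $L$ be the first level with $\Sigma(L)<0$. Then $w^+_L<w^-_L$, and by Step 1 we can write $L=q+1+s$ with $s\ge1$.

If $w^+$ were positive at all $s+1$ points of the quadrant of level $L+1$, we would have $s+1\le r$ and $w^+_L=\beta s$. Step 1 would then give $w^-_L\le w^+_L$, which is false. So $w^+$ vanishes at some point of the quadrant of level $L+1$, and hence at some point of every higher level. By (M1), $w^+_\ell$ is nonincreasing for $\ell\ge L$.

Let $L'\ge L$ be the least level such that all cells of $\Delta$ of greater level are empty. Since $(q,q)$ is empty, $L'\le2q-1$. Every level $\ell$ with $L\le\ell<L'$ contains a full cell of $\Delta$. By (M2), $w^-_\ell$ is nondecreasing for $L\le\ell\le L'$. Therefore $w^+_\ell<w^-_\ell$ throughout this range, and $\Sigma(L')<0$. This contradicts Step 2 and proves (6).

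*Step 4. Conclusion.*

Let $1\le t\le q-1$. All cells of level at most $q-t$ lie in $\Delta$, so $\Sigma(q-t)\le0$. Together with $\Sigma(q+t)\ge0$, this gives
$$\sum_{\ell=q-t+1}^{q+t}w_\ell\ \ge\ \sum_{l=1}^{t}\big(\delta_{q+1-l}+\delta_{q+l}\big)=\sum_{l=1}^t\big(1+\beta(q-l)\big)=h(q)-h(q-t).$$
The first equality holds because levels $q+1-l$ and $q+l$ of $\Delta$ together contain one diagonal cell and $q-l$ off-diagonal cells.

Finally, let $|w|=h(q)$. Lower $w$ by one at a nonempty cell of highest level. The result is a staircase $w'$ with $|w'|=h(q)-1$, which settles the cases $t\le q-1$. By (6) with $L=2q-1$, the function $w'$ vanishes at all levels $\ell\ge2q$. If the lowered cell had level greater than $2q$, some cell of level $2q$ below it would be full for $w'$. Thus $w$ is supported on levels at most $2q$, which is the case $t=q$. ∎

### Proof of Lemma 4

Let $A=TA_0T^{-1}$. Since $\mu(A)\le r$, the pair $(A,B)$ is controllable for generic $B\in\mathbb F^{n\times r}$. Hence a generic $F_1$ has full column rank, and its range contains no nonzero $A^*$-invariant subspace.

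Varying $T$ changes $A^*$ to first order by an arbitrary commutator $NA^*-A^*N$. It therefore suffices to show that $N\mapsto(NA^*-A^*N)F_1$ is onto $\mathbb F^{n\times q}$.

If it is not, some nonzero $V\in\mathbb F^{q\times n}$ satisfies $\operatorname{trace}\big(V(NA^*-A^*N)F_1\big)=0$ for all $N$. This says that $F_1V$ commutes with $A^*$. Its range is then a nonzero $A^*$-invariant subspace of $\operatorname{range}F_1$, a contradiction. ∎

### Proof of Theorem 2

All ranges in this proof are taken over $\mathbb C$. For $s$ on the imaginary axis, $Z=(sI-A)X+X(sI-A)^*$. Hence $\Pi_l=C_lZC_l^*$. The hypothesis on $\mathcal P(s_l)$ implies that $C_lR$ has full column rank. Therefore $\operatorname{range}\Pi_l=\operatorname{range}(C_lR)$ and $\operatorname{range}R\subset\mathcal R$.

Conversely, let $v\in\mathcal R$, and append the column $(v,0)$ to $\mathcal P(s)$. The minors of order $n+r+1$ of the resulting matrix are polynomials of degree at most $n$. They vanish at $s_0,\dots,s_n$, and hence identically. Since $\mathcal P(s)$ has full column rank everywhere, it has a polynomial left inverse. There are thus polynomial vectors $\xi$ and $\eta$ with
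$$v=(sI-A)\xi(s)+R\eta(s),\qquad C\xi(s)=0 .$$
Suppose that $\xi\ne0$, with degree $e$ and leading coefficient $\xi_e$. Comparing coefficients gives $\xi_e=-R\eta_{e+1}$ and $C\xi_e=0$. Since $CR$ is injective, $\xi_e=0$, a contradiction. Hence $\xi=0$ and $v\in\operatorname{range}R$.

We conclude that $\mathcal R=\operatorname{range}Z$. The right-hand side in step 3 equals $CZC^*$, and $C\hat R$ has full column rank. That step therefore recovers $Z$.

If $Z'$ has rank at most $r$ and the same data, then $C_lZ'C_l^*=\Pi_l$ has rank $r$. This forces $C_l(\operatorname{range}Z')=\operatorname{range}\Pi_l$ for every $l$. Thus $\operatorname{range}Z'\subset\mathcal R$, and step 3 gives $Z'=Z$.

For the last assertion, observability implies that $sI-A$ is injective on $\ker C$ for every $s$. The matrix $\mathcal P(s)$ then loses column rank exactly when $R$ fails to be injective modulo $(sI-A)\ker C$, a subspace of codimension $p$. For fixed $s$, this condition on $R\in\mathbb C^{n\times r}$ has complex codimension $p-r+1\ge2$. The matrices $R$ for which it holds at some $s$ therefore lie in a proper algebraic subset. So do those for which $CR$ is not injective. A proper algebraic subset of $\mathbb C^{n\times r}$ meets $\mathbb R^{n\times r}$ in a set of lower dimension, so the assertion holds over both fields. ∎
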